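# Simplicial Depth and the Halfspace Ideal: Bounds, Monotonicity, and Approximate Medians for the Finite Sample Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ data points in $\mathbb{R}^d$, the *simplicial depth* of $x$ counts the closed data simplices containing $x$. The *halfspace depth* is the least number of data points in a closed halfspace containing $x$. We encode both depths in one ideal of polynomials and draw four consequences.

1. For every data set and every $x$, an iterated halfspace depth determines the number of simplices containing $x$ up to the factor $(d+1)!$. This constant is within a factor 2 of the best possible one. Halfspace depth alone leaves a gap of order up to $n^{d-1}$.
2. For points off the facets of the data simplices, we bound the failure of monotonicity. The additive bound is sharp and the multiplicative bound is asymptotically sharp.
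3. A truncated simplicial depth, computed in the affine hull of the data, has on every finite sample all five properties sought by Burr, Rafalin and Souvaine. For data spanning $\mathbb{R}^d$ and points off the facets, it agrees with Liu's depth up to a factor depending only on $d$. It agrees exactly if the data are halfspace symmetric.
4. For fixed $d$ and $\epsilon$, the best cell can be approximated in $O(n^{4d+1})$ time, within a factor $1+\epsilon$ in its shortfall from the universal upper bound on depth. Exhaustive search takes time of order $n^{d^2}$.

## 1 Introduction

A data depth ranks the points of $\mathbb{R}^d$ from the center of a data cloud outward. Two standard examples are *Halfspace Depth* [17] and *Simplicial Depth* [10]. Burr, Rafalin and Souvaine [4] revised the sample simplicial depth to improve its behavior, and bounded it in the plane in terms of halfspace depth. They left open how to obtain maximality and monotonicity on all samples. They also suggested that the relation between the two depths should have further structural and algorithmic uses. This paper addresses both matters in every dimension.

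Throughout, $\mathcal S=\{X_1,\dots,X_n\}\subset\mathbb{R}^d$ with $n\ge d+1$. Repeated points and other degeneracies are allowed unless we say otherwise. We write $[n]=\{1,\dots,n\}$ and $X_B=\{X_i:i\in B\}$. A *facet* is the convex hull of $d$ data points. A point on no facet is *regular*, and a *cell* is a connected component of the set of regular points.

### 1.1 Desirable properties of depth functions

Properties P1–P4 come from Liu [10] and Zuo and Serfling [21]. Property P5 was added in [4].

**P1. Affine invariance:** Applying an invertible affine map to both the data and $x$ preserves the depth.

**P2. Maximality at center:** A center of symmetry of the data is a deepest point.

**P3. Monotonicity:** The depth does not increase along rays leaving a deepest point.

**P4. Vanishing at infinity:** The depth tends to zero as $\|x\|\to\infty$.

**P5. Invariance under dimension change:** Placing the data in a space of higher dimension preserves relative depths.

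### 1.2 Simplicial Depth Background

**Definition 1. Simplicial depth (Liu [10]):** Let $\sigma(x)$ be the number of $(d+1)$-element sets $B\subseteq[n]$ with $x\in\operatorname{conv}X_B$. Then $SD(x)=\sigma(x)/\binom n{d+1}$.

**Definition 2. Halfspace depth (Tukey [17]):** $\tau(x)$ is the least number of data points in a closed halfspace containing $x$. The data are *halfspace symmetric* about $x$ if $\tau(x)\ge n/2$.

The function $\sigma$ is upper semicontinuous and constant on cells. The revised depth of [4] gives weight $1/2$ to boundaries, so it equals $SD$ at regular points. By the centerpoint theorem, some point has $\tau\ge n/(d+1)$.

For data in general position, Gale duality identifies $\sigma(x)$ with the number of facets of a simplicial polytope. Lee [9], Welzl [20], and Wagner and Welzl [19] used the $h$-vector of this polytope to study point sets. Wagner [18] deduced that $\tau(x)=\alpha n$ implies $SD(x)\ge(d+1)\alpha^d-2d\alpha^{d+1}-o(1)$. Afshani, Sheehy and Stein [1] showed that $\sigma=\Omega(n\tau^d)$ and $\sigma=O(n^d\tau)$, and that both orders occur.

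For $d\ge3$, the depth of one point can be computed in $O(n^{d-1})$ time under general position [13]. A deepest point in the plane can be found in $O(n^4)$ time [2]. In higher dimensions, the exact methods known to us traverse an arrangement of size $O(n^{d^2})$.

### 1.3 Problems in the Finite Sample Case

**Bounds on Depth:** The two bounds of [1] differ by the factor $(n/\tau)^{d-1}$, so no function of $\tau$ and $n$ estimates $\sigma$ within a constant. Section 3 shows that repeated use of halfspace depth does.

**Maximality and Monotonicity:** Liu proved P2 and P3 for continuous angularly symmetric distributions. Both can fail otherwise [4, 12, 21]. Section 4 measures the failure and gives a definition that removes it.

**Efficiency:** The exponent of exhaustive search for the median is quadratic in $d$. Section 5 gives an approximation scheme whose exponent is linear in $d$.

## 2 The Halfspace Ideal

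Let $R$ be the polynomial ring in $u_0,\dots,u_d$ over $\mathbb{R}$. Everything in this section also holds over $\mathbb{F}_p$ for a prime $p>n$. Assign to the $i$-th data point the linear form
$$\ell_i=u_0+iu_1+\dots+i^du_d .$$
Any $d+1$ of these forms are linearly independent. Put $\ell_A=\prod_{i\in A}\ell_i$, and
$$e=n-d-1,\qquad \bar\jmath=\min(j,e-j),\qquad N_j=\dim R_j=\binom{j+d}{d}.$$
A subscript $j$ on a ring or ideal denotes its homogeneous part of degree $j$. The symbol $\dim$, applied to rings and ideals, means dimension as a vector space.

**Definition 3. Halfspace ideal:** A set $A\subseteq[n]$ is a *cut* for $x$ if $|A|\ge n-d$, or if some closed halfspace containing $x$ has all its data points indexed in $A$. The *halfspace ideal* $I_x$ is generated by the products $\ell_A$ over all cuts $A$. Put $h_j(x)=\dim(R/I_x)_j$.

By separation and Carathéodory's theorem, $A$ is a cut exactly when it meets every set $B$ counted by $\sigma(x)$.

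For regular $x$ inside the hull, $R/I_x$ is a standard reduction of the face ring of the Gale dual polytope, and the $h_j$ are the numbers studied in [9, 20]. What we need from Definition 3 is that all the ideals lie in one ring, and that degenerate points are included.

### 2.1 Properties of the Halfspace Ideal

We use three classical results about a simplicial complex $\Delta$ whose maximal faces all have $e$ elements. If $f_i$ is the number of $i$-element faces, the *$h$-vector* is defined by
$$\sum_j h_jq^j=\sum_i f_iq^i(1-q)^{e-i}.\tag{1}$$
Its entries sum to the number of maximal faces.

- If the link of every face, including the empty face, has no reduced homology below its dimension, then the face ring of $\Delta$ is Cohen–Macaulay (Reisner [14]).
- If the face ring is Cohen–Macaulay and its quotient by $e$ linear forms is finite dimensional, then the degree $j$ part of the quotient has dimension $h_j$ [16, Chapter II].
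- If $\Delta$ is the boundary of a simplicial polytope, then $h_j=h_{e-j}$ and $h_0\le h_1\le\dots\le h_{\lfloor e/2\rfloor}$ (the Dehn–Sommerville relations and Stanley [15]).

**Proposition 1.** For every data set and every point $x$:

(a) $h_j(x)=0$ for $j>e$, and $\dim R/I_x=\sigma(x)$.

(b) The least degree of a nonzero element of $I_x$ is $\min(\tau(x),n-d)$.

(c) If $x\in\operatorname{conv}\{y_1,\dots,y_m\}$, then $I_x\subseteq I_{y_1}+\dots+I_{y_m}$.

(d) The ratio $h_j(x)/N_j$ is nonincreasing in $j$.

(e) If $x$ is regular, then $h_j(x)=h_{e-j}(x)$, and $h_j(x)$ is nondecreasing for $j\le e/2$.

*Proof.* (a) If $x\notin\operatorname{conv}\mathcal S$, the empty set is a cut, so $I_x=R$ and $\sigma(x)=0$. Assume $x\in\operatorname{conv}\mathcal S$. For $E\subseteq[n]$ with $x\in\operatorname{conv}X_E$, let
$$\Gamma(E)=\{F\subseteq E: x\in\operatorname{conv}X_{E\setminus F}\},$$
$$P(E)=\Big\{\lambda\in\mathbb{R}^E_{\ge0}:\sum\lambda_i=1,\ \sum\lambda_iX_i=x\Big\}.$$
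The complex $\Gamma(E)$ is the nerve of the faces $P(E)\cap\{\lambda_i=0\}$, so it is homotopy equivalent to their union. If $P(E)$ has no strictly positive point, this union is $P(E)$, which is contractible. Otherwise $P(E)$ has dimension at least $|E|-d-1$, and the union is its relative boundary. In both cases $\Gamma(E)$ has no reduced homology below dimension $|E|-d-2$.

Let $\Delta$ be the complex of sets that are not cuts. Its maximal faces are the complements of the sets counted by $\sigma(x)$. The link of a face $F$ is the $(|E|-d-2)$-skeleton of $\Gamma(E)$, where $E=[n]\setminus F$. By Reisner's criterion the face ring of $\Delta$ is Cohen–Macaulay.

Map the polynomial ring in $z_1,\dots,z_n$ onto $R$ by $z_i\mapsto\ell_i$. The kernel is generated by $e$ linear forms, and the quotient of the face ring by these forms is $R/I_x$. At a nonzero point over the algebraic closure, at most $d$ of the $\ell_i$ vanish, so some generator of $I_x$ does not vanish. Thus $R/I_x$ is finite dimensional. It follows that $(h_j(x))$ is the $h$-vector of $\Delta$, which proves (a).

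(b) This is the size of a smallest cut.

(c) A halfspace containing $x$ contains some $y_i$. Hence every cut for $x$ is a cut for some $y_i$.

(d) The monomials outside an initial ideal of $I_x$ form a basis of $R/I_x$, and they are closed under division. Sum the exponents of all such monomials of degree $j+1$. Charge the exponent of $u_k$ in a monomial to that monomial divided by $u_k$. A monomial of degree $j$ receives at most $j+d+1$. Therefore $(j+1)h_{j+1}\le(j+d+1)h_j$, which is (d).

(e) This is trivial outside the hull. Inside it, regularity forces every vertex of $P([n])$ to have exactly $d+1$ nonzero coordinates. So $P([n])$ is a simple $e$-polytope, and $\Delta$ is the boundary of its polar. $\square$

By the proof of (a), the $h_j(x)$ can be computed without any algebra. They are given by (1), where $f_i$, for $i\le e$, counts the ways to delete $i$ data points and leave $x$ in the hull of the rest.

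## 3 Bounds on Depth

Every simplex containing $x$ has a vertex in a lightest halfspace containing $x$. This is the source of the upper bound in [1]. We iterate it: after choosing some vertices, we look for the next one in a lightest halfspace that avoids them.

**Definition 4. Iterated halfspace depth:** Let $Q$ be a sequence of at most $d$ distinct indices. Let $\tau(x\mid Q)$ be the least number of data points in a closed halfspace that contains $x$ and misses $X_Q$. Cap this number at $n-d$, and use $n-d$ if there is no such halfspace. Equivalently, $\tau(x\mid Q)$ is the least size of a cut disjoint from $Q$. Choose such a smallest cut $A(Q)$, breaking ties arbitrarily, and put
$$L(x)=\sum_{i_1\in A(\emptyset)}\ \sum_{i_2\in A(i_1)}\cdots\sum_{i_d\in A(i_1,\dots,i_{d-1})}|A(i_1,\dots,i_d)| .$$

Thus $L(x)$ counts the sequences $(i_1,\dots,i_{d+1})$ in which each index lies in the cut chosen for its predecessors. Such a sequence need not span a simplex containing $x$. Nevertheless, these sequences cannot greatly outnumber the simplices that do.

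The key is the following inequality. It is in the spirit of Lech's inequality between multiplicity and colength [8]. Its proof uses the interpolation basis of Chung and Yao [7].

**Lemma 1.** Let $P$ be a real polynomial ring in $r\ge2$ variables. Let $J$ be a homogeneous ideal with $\dim P/J<\infty$ and with no nonzero element of degree below $t$. Let $m_1,\dots,m_t$ be linear forms, any $r$ or fewer of which are independent. Then
$$\sum_{i=1}^t\dim P/(J+(m_i))\le r\dim P/J .$$

*Proof.* The ideal $J$ vanishes in degrees below $t$. These degrees contribute to the left side
$$t\binom{t+r-2}{r-1}\le r\binom{t+r-1}{r}=r\sum_{j<t}\dim(P/J)_j .$$

Now fix $j\ge t$. Extend the list to $j+r-1$ forms, any $r$ of them independent. Consider the products $m_C=\prod_{i\in C}m_i$ over the $j$-element subsets $C$ of this list. The $r-1$ forms outside $C$ have a common nonzero root. At this root $m_C$ is nonzero, and all the other products vanish. The products are therefore independent, and since there are $\binom{j+r-1}{j}$ of them, they are a basis of $P_j$.

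Select from them a basis of $(P/J)_j$. The degree $j$ part of $P/(J+(m_i))$ is spanned by the selected products with $i\notin C$. Each $C$ omits only $r-1$ indices. So degree $j$ contributes at most $(r-1)\dim(P/J)_j$ to the left side. Summing over all degrees proves the lemma. $\square$

**Theorem 1.** For every data set and every point $x$,
$$\sigma(x)\le L(x)\le(d+1)!\,\sigma(x).$$
More generally, let $\kappa\ge 1$, and let each $A(Q)$ be any cut disjoint from $Q$ of size at most $\kappa\,\tau(x\mid Q)$. Then $\sigma(x)\le L(x)\le\kappa^{d+1}(d+1)!\,\sigma(x)$.

*Proof.* Let $B$ be counted by $\sigma(x)$. Since $B$ meets every cut, we can pick $i_1\in B\cap A(\emptyset)$, then $i_2\in B\cap A(i_1)$, and so on. After $d+1$ steps we have listed $B$. Different sets give different sequences, so $\sigma(x)\le L(x)$.

For the other inequality, let $Q$ have length $k\le d$. The ring $R_Q=R/(\ell_i:i\in Q)$ is a polynomial ring in $r=d+1-k$ variables. Any $r$ or fewer of the remaining forms are independent in it. Let $J_Q$ be the image of $I_x$, and put $c(Q)=\dim R_Q/J_Q$. By Proposition 1(a), $c(\emptyset)=\sigma(x)$.

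A product $\ell_A$ is nonzero in $R_Q$ exactly when $A$ misses $Q$. Hence the least degree in $J_Q$ is $t=\tau(x\mid Q)$. For $k<d$, apply Lemma 1 to each $t$-element subset of $A(Q)$ and average. This gives
$$\sum_{i\in A(Q)}c(Q,i)\le\kappa\,(d+1-k)\,c(Q).$$
The inequality also holds when $t=0$, because then $A(Q)$ is empty.

For $k=d$ the ring $R_Q$ has one variable. So $c(Q)=t$ and $|A(Q)|\le\kappa\, c(Q)$. Applying these inequalities to the sums in Definition 4, from the inside out, gives $L(x)\le\kappa^{d+1}(d+1)!\,c(\emptyset)$. $\square$

Two examples test the constants. Place $a\ge2$ data points at each vertex of a simplex, and take $x$ in its interior. Then $L(x)=a^{d+1}=\sigma(x)$.

Next take a large standard Gaussian sample and $x=0$. Every cut has at least $(1/2-o(1))n$ elements, while $SD(0)\to2^{-d}$ [10]. So $L(0)/\sigma(0)\ge(d+1)!/2-o(1)$. The first constant in Theorem 1 is therefore optimal, and the second is optimal up to a factor 2.

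The proof used geometry only through the Cohen–Macaulay property. It applies to any complex on $[n]$ that is Cohen–Macaulay over $\mathbb{R}$ with maximal faces of size $n-d-1$, on replacing cuts by non-faces and $\sigma$ by the number of maximal faces. It also passes to distributions.

**Corollary 1.** Let $x$ have positive halfspace depth under a distribution $F$. For $0\le k\le d$, let $H(p_1,\dots,p_k)$ be a measurably chosen closed halfspace that contains $x$ and misses $p_1,\dots,p_k$. Suppose its mass is at most $\kappa$ times the infimum over such halfspaces. Use $\mathbb{R}^d$ when none exists. For independent $Y_1,\dots,Y_{d+1}\sim F$, let $\Lambda$ be the probability that $Y_{k+1}\in H(Y_1,\dots,Y_k)$ for all $k$. Then
$$\kappa^{-(d+1)}\Lambda\le \Pr\big(x\in\operatorname{conv}\{Y_1,\dots,Y_{d+1}\}\big)\le(d+1)!\,\Lambda .$$

*Proof.* Draw $n$ points from $F$, and use the cuts $A(Q)=\{i\notin Q:X_i\in H(X_Q)\}$. Empirical masses of halfspaces converge uniformly, and the masses of halfspaces containing $x$ are bounded below. So almost surely $|A(Q)|\le(\kappa+o(1))\tau(x\mid Q)$, uniformly in $Q$. Divide the inequalities of Theorem 1 by $n(n-1)\cdots(n-d)$ and apply the strong law for U-statistics. $\square$

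## 4 Maximality and Monotonicity

Put
$$M=\sum_{j=0}^eN_{\bar\jmath},\qquad\delta(x)=M-\sigma(x).$$
We call $\delta(x)$ the *deficiency* of $x$. By Proposition 1(a) and (e), a regular point satisfies
$$\delta(x)=\sum_{j=0}^e\dim(I_x)_{\bar\jmath}.\tag{2}$$
In particular $\sigma(x)\le M$. This is the Upper Bound Theorem, which is attained for every $n$ and $d$ [20]. As $n\to\infty$, $M/\binom n{d+1}\to2^{-d}$.

### 4.1 How Far Monotonicity Can Fail

**Theorem 2.** If $y_1,\dots,y_m$ are regular and $x\in\operatorname{conv}\{y_1,\dots,y_m\}$, then
$$\delta(x)\le\delta(y_1)+\dots+\delta(y_m).$$

*Proof.* For regular $x$, combine (2) with Proposition 1(c). Otherwise translate $x$ and all the $y_i$ by a small vector $v$ such that $x+v$ is regular. The $y_i$ stay in their cells, and $\sigma(x)\ge\sigma(x+v)$. $\square$

In general position, Theorem 2 can also be deduced from Welzl's bound on the number of $j$-facets entered by a line [20].

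The theorem has two useful readings. Along a ray leaving a regular point $z$, the count $\sigma$ at a later regular point exceeds that at an earlier point by at most $\delta(z)$. This gives exact monotonicity on regular points when $\delta(z)=0$. Also, contours are nearly convex: by Carathéodory's theorem, the hull of the regular points with $\delta\le s$ lies in the set where $\delta\le(d+1)s$.

**Example.** Take $(1,\eta)$, $(-1,\eta)$, $(0,-1)$ and their rotations by $\pm120^\circ$, with $\eta>0$ small. Here $n=9$ and $M=30$. Three segments bound a small triangular cell around the origin.

For each data point, count the others that follow it by less than a half turn about the origin. The counts are 3, 4 and 5, each occurring three times. Hence
$$\sigma(0)=\binom93-3\left[\binom32+\binom42+\binom52\right]=27 .$$
Each of the three segments has three data points on the side of the origin and four on the other side. Crossing it outward therefore raises $\sigma$ by one.

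So $\delta=3$ in the central cell, $\delta=2$ just across its edges, and $\delta=1$ just beyond its vertices. Theorem 2 holds with equality for both $m=2$ and $m=3$. The central cell is also a strict local minimum. Consequently no choice of weights on boundaries, such as that in [4], can restore P3.

An additive bound says little about outlying points. For those we use a truncation. For $t\ge1$ put
$$\sigma_t(x)=\sum_{j=0}^eh_{\min(\bar\jmath,\,t-1)}(x),\qquad M_t=\sum_{j=0}^eN_{\min(\bar\jmath,\,t-1)} .$$

**Lemma 2.** Let $b=\min(\lfloor e/2\rfloor,t-1)$.

(a) $\sigma_t(z)\le M_t$, with equality exactly when $\tau(z)>b$.

(b) If $\tau(z)>b$ and $x$ lies on the segment $[z,y]$, then $\sigma_t(x)\ge\sigma_t(y)$.

(c) If $x$ is regular, then $(M_t/M)\,\sigma(x)\le\sigma_t(x)\le\sigma(x)$.

*Proof.* The sum $\sigma_t$ involves exactly the degrees $0,\dots,b$. By Proposition 1(b), $I_z$ vanishes in these degrees exactly when $\tau(z)>b$. This proves (a). In that case Proposition 1(c) gives $(I_x)_j\subseteq(I_y)_j$ for $j\le b$, which proves (b).

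The upper bound in (c) follows from Proposition 1(e). If $t-1\ge\lfloor e/2\rfloor$, both bounds are equalities. Otherwise put $a_j=h_j(x)/N_j$ and
$$D=\sum_{j:\ \bar\jmath<t}(a_{\bar\jmath}-a_{t-1})N_{\bar\jmath}.$$
Proposition 1(d) and (e) give $D\ge0$ and $\sigma(x)\le a_{t-1}M+D$. Also $\sigma_t(x)=a_{t-1}M_t+D$. The lower bound follows because $M_t\le M$. $\square$

**Theorem 3.** Let $x$ lie on the segment $[z,y]$, where $\tau(z)\ge1$.

(a) For all such points, $SD(x)\ge(\tau(z)/n)^{d+1}\,SD(y)$.

(b) If $y$ is regular, then $SD(x)\ge(M_{\tau(z)}/M)\,SD(y)$.

(c) If $n\to\infty$ and $\tau(z)/n\to\alpha\in(0,1/2]$, the factor in (b) tends to
$$\phi_d(\alpha)=2^d\big((d+1)\alpha^d-2d\alpha^{d+1}\big).$$
This limit is best possible for every $d$ and $\alpha$.

*Proof.* (a) Let $t=\min(\tau(z),n-d)$. Proposition 1(b) and (c) give $h_j(x)\ge h_j(y)$ for $j<t$. By Proposition 1(d),
$$\sigma(x)\ge\sum_{j<t}h_j(y)\ge\frac{\sum_{j<t}N_j}{\sum_{j\le e}N_j}\,\sigma(y)=\frac{\binom{t+d}{d+1}}{\binom n{d+1}}\,\sigma(y).$$
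The last fraction is at least $(\tau(z)/n)^{d+1}$.

(b) Let $t=\tau(z)$. For regular $x$, Lemma 2 gives
$$\sigma(x)\ge\sigma_t(x)\ge\sigma_t(y)\ge(M_t/M)\,\sigma(y).$$
Any other $x\in[z,y]$ is a limit of regular points on segments $[z,y']$ with $y'$ in the cell of $y$. Upper semicontinuity finishes the proof.

(c) We have
$$M_{\tau(z)}\sim \frac{2(\alpha n)^{d+1}}{(d+1)!}+\frac{(1-2\alpha)n(\alpha n)^d}{d!},\qquad M\sim \frac{2(n/2)^{d+1}}{(d+1)!}.$$
These give the limit. For sharpness, sample from the mixture
$$(1-2\alpha)\,\mathcal N(0,\eta^2I)+2\alpha\,\mathcal N(0,\eta^{-2}I).$$
Take $y=0$, and let $x=z$ be a unit vector. Let $n\to\infty$ and then $\eta\to0$. Then $\tau(z)/n\to\alpha$ and $SD(y)\to2^{-d}$.

Seen from $z$, points of the first component tend to one fixed direction, and points of the second tend to uniform directions. A simplex with at most one vertex from the first component contains $z$ with limiting probability $2^{-d}$. With two or more such vertices the limit is zero. Therefore
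$$SD(z)\to2^{-d}\big[(2\alpha)^{d+1}+(d+1)(1-2\alpha)(2\alpha)^d\big]=2^{-d}\phi_d(\alpha).\qquad\square$$

For a centerpoint in the plane, the limiting factor is at least $\phi_2(1/3)=20/27$.

**Corollary 2.** Liu's depth satisfies P3 on every data set up to a factor depending only on $d$. If $z$ maximizes $SD$ and $x\in[z,y]$, then $SD(x)\ge(d+1)^{-(d+1)(d+2)}SD(y)$.

*Proof.* By Proposition 1(a) and (b), every point has $SD\ge(\tau/n)^{d+1}$. Comparing $z$ with a centerpoint gives $SD(z)\ge(d+1)^{-(d+1)}$. Each simplex containing $z$ has a vertex in a fixed lightest halfspace, so $SD(z)\le(d+1)\tau(z)/n$. Hence $\tau(z)/n\ge(d+1)^{-(d+2)}$, and Theorem 3(a) applies. $\square$

### 4.2 A Definition with All Five Properties

**Definition 5. Truncated simplicial depth:** Let $T$ be the largest halfspace depth of any point. If $\mathcal S$ affinely spans $\mathbb{R}^d$, put
$$SD^*(x)=\sigma_T(x)\Big/\binom n{d+1}.$$
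Otherwise apply this definition within the affine hull of $\mathcal S$, and put $SD^*=0$ off the hull. If the hull is a single point, give that point depth 1.

**Theorem 4.** $SD^*$ satisfies P1–P5 on every finite data set, at all points, including data points and points on facets. In P2, the center may be a center of halfspace symmetry, or the unique fixed point of a finite group of affine symmetries of the data. The deepest points form a convex set containing every halfspace median.

If $\mathcal S$ spans $\mathbb{R}^d$, then at all regular points:

(a) $(d+1)^{-(d+1)}SD\le SD^*\le SD$.

(b) $SD^*=SD$ if the data are halfspace symmetric.

(c) For fixed $d$ and a random sample from a halfspace symmetric distribution with a density, $SD^*=(1-O_P(1/n))\,SD$ uniformly.

*Proof.* The counts $f_i$ in (1) and the number $T$ are affine invariants, which gives P1. Outside the convex hull all $h_j$ vanish, which gives P4. Property P5 holds because the definition works in the affine hull.

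By Lemma 2(a), the deepest points are those with $\tau>\min(\lfloor e/2\rfloor,T-1)$. They form a convex set containing every point of halfspace depth $T$. Lemma 2(b) now gives P3.

A center of halfspace symmetry has $\tau\ge n/2>e/2$, so it is deepest. For a finite symmetry group, the average of the orbit of a deepest point is both deepest and fixed. This proves P2.

For the comparisons we use Lemma 2(c). If $T>e/2$, then $M_T=M$, which proves (b) and this case of (a). Otherwise $M_T\ge\binom{T+d}{d+1}$. Since $M\le\binom n{d+1}$ and $T\ge n/(d+1)$, we get (a).

When $T\le e/2$, the difference $M-M_T$ is a sum of at most $n-2T$ terms, each of size $O((n-2T)n^{d-1})$. Thus
$$1-M_T/M=O\big((1-2T/n)^2\big).$$
In (c), empirical halfspace masses converge uniformly at rate $O_P(n^{-1/2})$. So $T\ge n/2-O_P(\sqrt n)$, and (c) follows. $\square$

The price of this repair is that the center moves: the deepest points of $SD^*$ are governed by halfspace depth, and need not maximize $SD$.

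In the plane, $SD^*$ costs no more to compute than $SD$. Suppose the data and $x$ are in general position. Let $b_i$ be the number of data points to the right of the directed line from $x$ through $X_i$. Delete each data point independently with probability $q$. If the remaining set is nonempty and its hull misses $x$, exactly one remaining point has no remaining point on its right. By (1), the probability that $x$ stays in the hull is
$$(1-q)^3\sum_jh_j(x)q^j=1-q^n-(1-q)\sum_iq^{b_i}.$$
Hence $h_j(x)=\binom{j+2}2-\sum_i\max(0,j+1-b_i)$ for $j\le e$. One radial sort and prefix sums give all these values. The number $T$ and a halfspace median can be found in $O(n\log n)$ expected time [5]. So the same time suffices to evaluate $SD^*(x)$ or to find a deepest point of $SD^*$.

## 5 Approximate Algorithm

We return to Liu's depth. Let $\delta^*$ be the least deficiency of a regular point. We seek a regular point whose count $\sigma$ is within $\epsilon\delta^*$ of the best. Since $\delta^*\le M$, this is stronger than the additive error $\epsilon\binom n{d+1}$ that random sampling provides. The answer is an exactly deepest cell whenever $\delta^*<1/\epsilon$.

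**Theorem 5.** Fix $d$, let $\mathcal S$ span $\mathbb{R}^d$, and let $0<\epsilon<1$. A regular point $y$ with $\delta(y)\le(1+\epsilon)\delta^*$ can be found deterministically in $O(\epsilon^{-c_d}n^{4d+1})$ time on a real RAM. The constant $c_d$ depends only on $d$.

The exponent $4d+1$ is below $d^2$ for $d\ge5$. The algorithm combines a linear algebra version of the standard hitting set approximation [3] with geometric cuttings [6].

*Proof.* We work over $\mathbb{F}_p$ with $n<p\le2n$.

*Deficiency as a rank.* Call a point *generic* if it lies on no hyperplane spanned by data points. Generic points are regular, and every cell contains some. For an open halfspace $H$ bounded by a spanned hyperplane, let $A_H=\{i:X_i\in H\}$. If $y\in H$, then $A_H$ is a cut for $y$.

Conversely, let $y$ be generic, and let $A$ be a cut for $y$ with $|A|<n-d$. Then $y$ lies outside the hull of $X_{[n]\setminus A}$. If this hull has dimension $d$, take a facet hyperplane separating it from $y$. Otherwise take any spanned hyperplane containing it. In both cases the open side $H$ containing $y$ has $A_H\subseteq A$.

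Let $V=\bigoplus_{j=0}^eR_{\bar\jmath}$. An *item* is a vector in one summand of the form $\ell_{A_H}$ times a monomial, labeled with the halfspace $H$. By (2), the deficiency of a generic point is the rank of the items whose halfspaces contain it.

*The search.* A call receives a nonempty open convex polyhedron $\Omega$ and a subspace $W\subseteq V$. The subspace is spanned by items whose halfspaces contain $\Omega$. Initially $\Omega=\mathbb{R}^d$ and $W=0$.

1. Set $U=W$, and call an item *live* if it is not in $U$. While the halfspaces of the live items cover the generic points of $\Omega$, choose a *group* of at most $d+1$ live items that already do so, and add them to $U$. Such a group exists by Helly's theorem, applied to the open convex sets $\Omega\setminus\overline H$. Let $s$ be the number of groups chosen.
2. Record a generic point $y\in\Omega$ that lies in the halfspace of no live item.
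3. If $s=0$, return. Otherwise take a $1/(2d+2)$-cutting of the bounding hyperplanes of the chosen items, counted with multiplicity. Up to boundaries, it divides $\Omega$ into $O_d(1)$ open convex pieces, each crossed by at most $s/2$ of these hyperplanes.
4. For each nonempty piece $\Omega'$, at least $s/2$ groups have no hyperplane crossing it. Each of these groups has an item whose halfspace contains $\Omega'$. Add one such item per group to $W$, obtaining $W'$, and recurse on $(\Omega',W')$.

Stop the recursion at level $K=\lceil(2d+2)\ln(d/\epsilon)\rceil$, and output the deepest recorded point.

*Correctness.* Each item in a group lies outside the span of $W$ and the earlier groups. So items taken from distinct groups are independent modulo $W$. This gives
$$\dim W'\ge\dim W+s/2,\qquad\delta(x)\ge\dim W+s\quad\text{for generic }x\in\Omega .$$
Every item whose halfspace contains the recorded point $y$ lies in $U$. Hence
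$$\delta^*\le\delta(y)\le\dim W+(d+1)s .$$

The optimal generic points form a nonempty open set. We can therefore follow a branch of the recursion along which $\Omega$ always contains one. On this branch put $g=\delta^*-\dim W$. The inequalities above give
$$g/(d+1)\le s\le g,\qquad \delta(y)\le\delta^*+dg .$$
If $s=0$, then $g=0$ and $y$ is optimal. Otherwise the next value of $g$ is at most $(1-1/(2d+2))\,g$. At level $K$ we have $g\le\epsilon\delta^*/d$, so $\delta(y)\le(1+\epsilon)\delta^*$.

*Time.* There are $O(\epsilon^{-c_d})$ calls. In each call, $U$ is built by at most $\dim V=O(n^{d+1})$ insertions of an independent vector. After an insertion, Gaussian elimination updates the $O(n^{2d})$ items in the same summand, each of length $O(n^d)$. This costs $O(n^{4d+1})$ per call. It dominates the cost of the cutting, of evaluating $\sigma(y)$, and of the linear programs [11] that find the groups and the point $y$. $\square$

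## 6 Open Problems

### 6.1 Constants

The best constant in the upper bound of Theorem 1 lies between $(d+1)!/2$ and $(d+1)!$. We do not know its value. Theorem 3(b) is asymptotically sharp in terms of $\tau(z)$, but in our extremal example $z$ is generally not a median. The best factor for rays leaving a halfspace median or a simplicial median remains open.

### 6.2 Efficiency

Theorem 5 does not improve on exhaustive search for $d\le4$. An explicit basis of $I_x$ might remove the linear algebra, and bring the cost of an approximate median close to that of one depth evaluation.

## 7 Summary

Halfspace depth and simplicial depth are read from one ideal: the first from its lowest degree, and the second from its codimension. Restricting this ideal to hyperplanes shows that iterated halfspace depth determines simplicial depth up to $(d+1)!$, for all data sets. Comparing the ideals of different points bounds the failure of monotonicity, and leads to a truncated depth satisfying P1–P5 on every finite sample. Treating deficiency as a rank gives an approximation scheme for the deepest cell whose exponent is linear in the dimension.
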